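# A Sharp Threshold for Inverting the Nesterov–Todd $v$-Map in Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear optimization a strictly feasible primal-dual pair is determined by its scaled vector $v$. We find the exact extent to which this holds in second-order conic optimization with Nesterov–Todd scaling. An interior vector is the scaled vector of exactly one pair, in every primal and dual strictly feasible problem, if and only if it makes an angle of at most $30^\circ$ with the axis in each cone of dimension at least three.

The complexity of finding a pair changes at the same angle. Suppose that $N$ three-dimensional cones all have the same fixed rational target. Below $30^\circ$, the target is met with accuracy $\varepsilon$ after $O(\sqrt N+\log\log\frac1\varepsilon)$ Newton steps from the point $v=e$ of the central path. Above $30^\circ$, meeting it even with a fixed constant accuracy is PPAD-hard.

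The critical angle corresponds to the eigenvalue ratio $2+\sqrt3$. For semidefinite optimization of order at least three, the largest ratio that guarantees uniqueness is $3$.

**Keywords:** second-order conic optimization, interior-point methods, Nesterov–Todd scaling, weighted centers, target-following, PPAD.

**AMS Subject Classification:** 90C51, 90C22, 90C60

## 1 Introduction

The second-order cone in $\mathbf R^n$ is the set
$$K=\{x=(x_1;\bar x)\in\mathbf R\times\mathbf R^{n-1} : x_1\ge\|\bar x\|\}.$$
Let $\mathcal K=K^1\times\dots\times K^N$ be a product of such cones, of dimensions $n_1,\dots,n_N$, and write $x=(x^1;\dots;x^N)$ accordingly. Second-order conic optimization (SOCO) deals with the problems
$$(P)\quad \min\{c^Tx : Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\},$$
where $A$ has full row rank. Let $\mathcal F$ be the set of feasible pairs $(x,s)$ with both vectors in the interior $\mathcal K_+$ of $\mathcal K$. The interior-point condition (IPC) says that $\mathcal F\neq\emptyset$.

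To each such pair Nesterov and Todd (NT) [12] attach a symmetric positive definite automorphism $W$ of $\mathcal K$ that scales $x$ and $s$ to a common vector
$$v(x,s):=Wx=W^{-1}s. \tag{1}$$
The algorithms of Peng, Roos and Terlaky [13] and of Bai, Wang and Roos [1] are formulated in terms of this vector. The appendix of [1] computes $v(x,s)$ in closed form, and Lemma 2.11 of [1] shows that the multiples of the unit element $e$ come only from the central path. We ask whether $(x,s)$ can also be recovered from other values of $v$. Given a *target* $w\in\mathcal K_+$, we call $(x,s)\in\mathcal F$ a *$w$-center* if $v(x,s)=w$.

In linear optimization (LO) every target has exactly one center [9]. This is the basis of the target-following methods of Jansen, Roos, Terlaky and Vial [8]. Several authors have sought extensions. Tunçel [16] studied the $v$-space approach for general cones. For semidefinite optimization (SDO), Sturm and Zhang [14] defined weighted centers through the spectrum of $v$ and proved their existence. Monteiro and Pang [10] analyzed the map $XS+SX$. Monteiro and Zanjácomo [11] treated a general class of maps, with weights in suitable cones around the identity; this is the earlier work closest to our uniqueness theorem. Hauser [7] and Chua [4] obtained weighted centers from other maps. To our knowledge, neither the exact domain of uniqueness for (1) nor the complexity of inverting (1) outside that domain has been determined.

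For an interior vector $w$ of a single cone, let $\rho(w):=\|\bar w\|/w_1$. This is the tangent of the angle between $w$ and the axis. The cone itself extends to $45^\circ$, and the condition that matters is
$$\rho(w)\le\frac1{\sqrt3}=\tan30^\circ,\qquad\text{equivalently}\qquad\frac{\lambda_{\max}(w)}{\lambda_{\min}(w)}\le2+\sqrt3. \tag{2}$$
We prove the following results.

1. A target has exactly one center in every problem satisfying the IPC if and only if (2) holds in each cone of dimension at least three. If (2) fails in $k$ such cones, some problem has at least $3^k$ centers (Theorem 3.5).
2. A full-step Newton method moves between any two targets that satisfy (2) strictly in all cones. With a fixed margin in (2) and blocks of comparable norm, it needs $O(\sqrt N)$ iterations per constant factor of change in scale (Theorem 4.3).
3. For every fixed rational $w\in\mathbf R^3$ in the interior of the cone that violates (2), approximating the target $(w;\dots;w)$ is PPAD-hard, although a center always exists (Theorem 5.3).
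4. In SDO of order at least three, the sharp eigenvalue ratio for uniqueness is $3$ (Theorem 6.1).

The difference from LO arises because scaling matrices do not commute. A change in $W$ therefore rotates $v$ about the axis. This is the Thomas precession of special relativity [15]. The barrier functions in [1, 13] depend only on eigenvalues, so they do not detect it.

The paper is organized as follows. Section 2 collects facts about scaling and proves existence. Section 3 computes the rotation and settles uniqueness. Sections 4 and 5 treat the complexity below and above the threshold. Section 6 deals with SDO, and Section 7 contains some remarks.

We write $(u;u')$ for the concatenation of column vectors and $I$ for the identity matrix. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A dot denotes the derivative along a curve.

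## 2 Preliminaries

### 2.1 Scaling matrices of a second-order cone

Consider one cone $K\subseteq\mathbf R^n$, with interior $K_+$. Put $e=(1;0)$, $Q=\operatorname{diag}(1,-1,\dots,-1)$ and
$$L(x)=\begin{bmatrix}x_1&\bar x^T\\ \bar x&x_1I\end{bmatrix}.$$
One has $L(x)s=L(s)x$. The extreme eigenvalues of $L(x)$ are $\lambda_{\max}(x)=x_1+\|\bar x\|$ and $\lambda_{\min}(x)=x_1-\|\bar x\|$, and their product is denoted by $\det(x)$.

The symmetric positive definite automorphisms of $K$ form the set $\mathcal P$ of matrices
$$W=\lambda W_a,\qquad W_a=\begin{bmatrix}a_1&\bar a^T\\ \bar a&I+\frac{\bar a\bar a^T}{1+a_1}\end{bmatrix},\qquad \lambda>0,\quad a\in K,\quad\det(a)=1.$$
They satisfy $W_a^{-1}=QW_aQ$ and $\det(Wx)=\lambda^2\det(x)$. We parametrize $a$ by
$$g=\frac{\bar a}{1+a_1},\qquad a=\frac{(1+\|g\|^2;\,2g)}{1-\|g\|^2}. \tag{3}$$
The vector $g$ ranges over the open unit ball of $\mathbf R^{n-1}$.

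**Lemma 2.1 (Lemma A.4 in [1])** *For $x,s\in K_+$ there is exactly one $W\in\mathcal P$ with $W^2x=s$. It is given by a formula that is analytic in $(x,s)$.*

Since $\mathcal P=\{\exp L(u):u\in\mathbf R^n\}$, squaring is a bijection of $\mathcal P$. Hence for $x,w\in K_+$ there is also exactly one $W\in\mathcal P$ with $Wx=w$. Using this $W$, we define
$$\sigma_w(x):=Ww.$$
This is an analytic function of $(x,w)$, and
$$v(x,s)=w\iff s=\sigma_w(x). \tag{4}$$
Moreover,
$$x^T\sigma_w(x)=\|w\|^2,\qquad\det(x)\det(\sigma_w(x))=\det(w)^2. \tag{5}$$
For a product of cones, $e$, $W$, $v$ and $\sigma_w$ are defined block by block.

### 2.2 Existence of centers

Existence follows from a standard coercivity argument.

**Lemma 2.2** *For $x^0,s^0,w\in\mathcal K_+$, the set*
$$\mathcal C=\{x\in\mathcal K_+ : (x-x^0)^T(\sigma_w(x)-s^0)\ge0\}$$
*is compact.*

**Proof:** Put $s=\sigma_w(x)$. By (5) the defining inequality reads
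$$x^Ts^0+s^Tx^0\le\|w\|^2+(x^0)^Ts^0.$$
As $x^0$ and $s^0$ are interior points, $x$ and $s$ are bounded on $\mathcal C$. The second identity in (5) then bounds each $\det(x^j)$ away from zero. So the closure of $\mathcal C$ lies in $\mathcal K_+$, where $\sigma_w$ is continuous. Hence $\mathcal C$ is closed and bounded. □

**Theorem 2.3** *Under the IPC, every $w\in\mathcal K_+$ has a center.*

**Proof:** Take $(x^0,s^0)\in\mathcal F$ and let $\mathcal X=\{x\in\mathcal K_+:Ax=b\}$. Choose a compact convex set $\mathcal D\subseteq\mathcal X$ whose interior relative to $\mathcal X$ contains $\mathcal C\cap\mathcal X$. Note that $x^0\in\mathcal C\cap\mathcal X$.

A variational inequality with a continuous map has a solution on every nonempty compact convex set [6]. So there is an $x\in\mathcal D$ with
$$(x'-x)^T(s^0-\sigma_w(x))\ge0\qquad\text{for all }x'\in\mathcal D.$$
Taking $x'=x^0$ shows that $x\in\mathcal C$. Thus $x$ is interior to $\mathcal D$ relative to $\mathcal X$, and $s^0-\sigma_w(x)$ is orthogonal to the null space of $A$. This means that $\sigma_w(x)$ is dual feasible. Now use (4). □

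## 3 Properties of the map $v(x,s)$

### 3.1 The derivative of $v$

In this subsection $N=1$. For $h\in\mathbf R^n$ and $g\in\mathbf R^{n-1}$ define the skew-symmetric matrix
$$\Omega(h,g)=\begin{bmatrix}0&0\\0&\bar hg^T-g\bar h^T\end{bmatrix}.$$
Its norm is the area of the parallelogram spanned by $\bar h$ and $g$, so $\|\Omega(h,g)\|\le\|\bar h\|\|g\|$. The next lemma is the classical formula for the Thomas precession, in our notation.

**Lemma 3.1** *Along a differentiable curve $W=\lambda W_a$ in $\mathcal P$ one has*
$$W^{-1}\dot W=L(h)+\Omega(h,g),\qquad\text{where } h=\big(\dot\lambda/\lambda;\ (1+a_1)\dot g\big).$$

**Proof:** The factor $\lambda$ contributes $h_1I$, so we may assume $\lambda\equiv1$. Let $P=I+\bar ag^T$ be the lower right block of $W_a$. From $\bar a=(1+a_1)g$ and $\det(a)=1$ we get
$$\bar a^Tg=a_1-1,\qquad\bar a^T\dot{\bar a}=a_1\dot a_1,\qquad\bar h=\dot{\bar a}-\dot a_1g,\qquad\bar a^T\bar h=\dot a_1.$$
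It follows that $Pg=a_1g$, $P\bar h=\dot{\bar a}$ and $\dot P=g\dot{\bar a}^T+\bar hg^T$. Therefore
$$W_a^{-1}\dot W_a=\begin{bmatrix}a_1&-\bar a^T\\-\bar a&P\end{bmatrix}\begin{bmatrix}\dot a_1&\dot{\bar a}^T\\ \dot{\bar a}&\dot P\end{bmatrix}=\begin{bmatrix}0&\bar h^T\\ \bar h&\dot{\bar a}g^T-g\dot{\bar a}^T\end{bmatrix}.$$
In the last block $\dot{\bar a}$ may be replaced by $\bar h$, since their difference is a multiple of $g$. □

Let $(x,s)\in K_+\times K_+$ have scaled vector $v$ and a scaling matrix with parameter $g$. We define a linear map $T=T(x,s)$ by
$$T\xi:=\Omega\big(L(v)^{-1}\xi,\,g\big)\,v. \tag{6}$$

**Lemma 3.2** *Along a differentiable curve $(x,s)$ in $K_+\times K_+$, put $d_x=W\dot x$ and $d_s=W^{-1}\dot s$. Then the vector $h$ of Lemma 3.1 equals $\frac12L(v)^{-1}(d_s-d_x)$, and*
$$2\dot v=d_x+d_s-T(d_s-d_x). \tag{7}$$

**Proof:** Differentiate $v=Wx$ and $s=Wv$, and use $\dot WW^{-1}=(W^{-1}\dot W)^T$. By Lemma 3.1,
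$$\dot v=d_x+L(v)h-\Omega(h,g)v,\qquad\dot v=d_s-L(v)h-\Omega(h,g)v.$$
Subtracting these equations gives $h$, and adding them gives (7). □

If $n\le2$ then $\Omega=0$, so $T=0$ and (7) is the familiar formula from LO. In general the size of $T$ is governed by
$$\chi(v):=\frac{\rho\sqrt{1+\rho^2}}{1-\rho^2},\qquad\rho=\rho(v).$$
This is an increasing function of $\rho\in[0,1)$, and
$$\chi(v)^2-1=\frac{3\rho^2-1}{(1-\rho^2)^2}.$$
Hence (2) is equivalent to $\chi(w)\le1$.

**Lemma 3.3** *One has $\|T\|\le\|g\|\,\chi(v)$.*

**Proof:** The map (6) does not change when $v$ is multiplied by a positive number. So let $v_1=1$ and $\|\bar v\|=\rho$. For $\xi=L(v)h$ we have
$$\|\xi\|^2=(1+\rho^2)h_1^2+4h_1\bar h^T\bar v+(\bar h^T\bar v)^2+\|\bar h\|^2.$$
Minimizing over $h_1$ and then using $|\bar h^T\bar v|\le\rho\|\bar h\|$, we obtain
$$\|\xi\|^2\ge\|\bar h\|^2-\frac{3-\rho^2}{1+\rho^2}(\bar h^T\bar v)^2\ge\frac{(1-\rho^2)^2}{1+\rho^2}\|\bar h\|^2.$$
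Since $\|T\xi\|\le\rho\|g\|\|\bar h\|$, the lemma follows. □

The bound is attained when $g$ is orthogonal to $\bar v$. This case supplies all our negative results for SOCO.

**Lemma 3.4** *Let $n\ge3$ and let $w\in K_+$ violate (2). There is an $x^0\in K_+$ at which the Jacobian $J=\sigma_w'(x^0)$ is not symmetric and the form $d^TJd$ takes both signs. If $w$ is rational, then $x^0$, $\sigma_w(x^0)$ and $J$ can be taken rational.*

**Proof:** Choose $g\perp\bar w$ with $1/\chi(w)<\|g\|<1$, and take it rational if $w$ is rational. Let $W=W_a$ be given by (3), and let $x^0=W^{-1}w$. Then $\sigma_w(x^0)=Ww$.

With $u=(0;g)$ we have $\Omega(h,g)w=-(\bar h^T\bar w)u$. So at this pair
$$T=-uf^T,\qquad f:=L(w)^{-1}(0;\bar w)=\frac{(-\|\bar w\|^2;\ w_1\bar w)}{\det(w)}.$$
Here $\|f\|=\chi(w)$ and $f\perp u$. In particular $T^2=0$.

Along the graph of $\sigma_w$ we have $\dot v=0$. So (7) gives $(I-T)d_s=-(I+T)d_x$, that is, $d_s=-(I+2T)d_x$. Hence
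$$J=W(2uf^T-I)W.$$
This matrix is not symmetric, and it is rational if $w$ and $g$ are. For $Wd=u/\|u\|\pm f/\|f\|$ we get $d^TJd=\pm2\|g\|\chi(w)-2$, which takes both signs. □

### 3.2 The domain of uniqueness

We return to general $N$. The map $T$ is now block diagonal, and (7) remains valid.

**Theorem 3.5** *Let $w\in\mathcal K_+$, and let $k$ be the number of indices $j$ with $n_j\ge3$ and $\rho(w^j)>1/\sqrt3$.*

*(i) If $k=0$, then every problem over $\mathcal K$ satisfying the IPC has exactly one $w$-center.*

*(ii) If $k\ge1$, then some problem over $\mathcal K$ satisfying the IPC has at least $3^k$ $w$-centers.*

**Proof:** (i) A center exists by Theorem 2.3. Suppose that $(x,s)$ and $(x',s')$ are distinct centers. Then $x\ne x'$ by (4). Consider the curve
$$x(t)=x+t(x'-x),\qquad s(t)=\sigma_w(x(t)),\qquad0\le t\le1.$$
Along it $v=w$. Since $\|g\|<1$ in every block, Lemma 3.3 and the remark on $n\le 2$ give $\|T\|<1$.

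Put $\xi=d_s-d_x$. By (7), $d_x+d_s=T\xi$. Thus $2d_x=(T-I)\xi$, so $\xi\ne0$, and
$$4\dot x^T\dot s=4d_x^Td_s=\|T\xi\|^2-\|\xi\|^2<0.$$
Integration yields $(x'-x)^T(s'-s)<0$. But feasibility of both pairs makes this product zero, a contradiction.

(ii) First let $N=1$. By Lemma 3.4 choose $x^0$ and $d$ with $d^T\sigma_w'(x^0)d>0$. Choose $A$ and $b$ so that $Ax=b$ describes the line $x^0+\mathbf Rd$, and put $c=s^0:=\sigma_w(x^0)$. The pair $(x^0,s^0)$ shows that the IPC holds. The $w$-centers correspond to the zeros of
$$\varphi(t)=d^T\big(\sigma_w(x^0+td)-s^0\big)$$
in the open interval where $x^0+td\in K_+$.

We have $\varphi(0)=0$ and $\varphi'(0)>0$, so $t\varphi(t)>0$ for small $t\neq0$. By Lemma 2.2, $t\varphi(t)<0$ near both ends of the interval, whether these are finite or not. Hence $\varphi$ also has a positive and a negative zero.

For general $N$, use this construction in each of the $k$ cones that violate (2). In the other cones fix $x^j=e$ and put $c^j=e$. The centers of the blocks can be combined independently. □

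**Remark 3.6** The threshold lies within the neighborhoods used in [1]. The small-update example there uses $\psi(t)=t+t^{-1}-2$ and requires the sum $\Psi(v)$ of $\psi$ over the eigenvalues of $v$ to be at most $\tau=1$. In one cone, the least value of $\Psi$ at eigenvalue ratio $\gamma$ is $2\sqrt{2+\gamma+\gamma^{-1}}-4$. Suppose that some $n_j\ge3$. Then all vectors with $\Psi(v)\le\tau$ determine their pairs, in all problems, if and only if $\tau\le2\sqrt6-4\approx0.899$.

## 4 A target-following algorithm below the threshold

### 4.1 The search direction

Let $(x,s)\in\mathcal F$ and $v=v(x,s)$. Write $d_x=W\Delta x$ and $d_s=W^{-1}\Delta s$. By (7), the Newton system for the equation $v(x,s)=w$ is
$$\begin{aligned}A\Delta x&=0,\\A^T\Delta y+\Delta s&=0,\\d_x+d_s-T(d_s-d_x)&=2(w-v).\end{aligned} \tag{8}$$
Its matrix differs from that of the NT system in [1] only by the term containing $T$, which vanishes on the central path.

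**Lemma 4.1** *If $\|T\|<1$, then (8) has a unique solution, and*
$$\big(\|d_x\|^2+\|d_s\|^2\big)^{1/2}\le\frac{2\|w-v\|}{1-\|T\|}.$$

**Proof:** The first two equations give $d_x\perp d_s$. So the left-hand side of the inequality equals both $\|d_x+d_s\|$ and $\|d_s-d_x\|$. The third equation now gives the bound. In particular the homogeneous system has only the zero solution, because $A$ has full row rank. Since the system is square, it is uniquely solvable. □

We measure proximity to a target by
$$\delta(x,s;w):=\frac{\|v(x,s)-w\|}{\nu(w)},\qquad\nu(w):=\min_jw^j_1.$$
For $0<\kappa\le1$ let
$$\mathcal W_\kappa:=\{w\in\mathcal K_+:\chi(w^j)\le1-\kappa\text{ for all }j\}.$$
This set is convex, because it is defined by an upper bound on each $\rho(w^j)$. Every target that satisfies (2) strictly in all cones belongs to some $\mathcal W_\kappa$.

**Lemma 4.2** *There is an absolute constant $C_1\ge1$ with the following property. If $w\in\mathcal W_\kappa$ and $\delta:=\delta(x,s;w)\le\kappa/C_1$, then the full step (8) is well defined and strictly feasible, and*
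$$\delta(x+\Delta x,s+\Delta s;w)\le C_1\delta^2/\kappa^2.$$

**Proof:** We have $\|v^j-w^j\|\le\delta w^j_1$. For $\delta\le\frac12$ this gives
$$v_1^j\ge\frac{\nu(w)}2,\qquad\rho(v^j)\le\frac{\rho(w^j)+\delta}{1-\delta}\le\rho(w^j)+4\delta.$$
As a function of $\rho$, $\chi$ is Lipschitz on $[0,\frac23]$. So for sufficiently large $C_1$ we have $\chi(v^j)\le1-\kappa/2$ for all $j$.

Put $\eta_j^2=\|d_x^j\|^2+\|d_s^j\|^2$. By Lemmas 3.3 and 4.1,
$$\sum_j\eta_j^2\le16\,\delta^2\nu(w)^2/\kappa^2.$$
Let $C_0$ be the constant of Lemma A.1, and take $C_1\ge32C_0$. Then $\eta_j\le4\nu(w)/C_1\le v^j_1/C_0$, so Lemma A.1 applies in every block. It shows that the step is strictly feasible and that
$$\|v(x+\Delta x,s+\Delta s)-w\|\le\sum_j\frac{C_0\eta_j^2}{v_1^j}\le\frac{32C_0\,\delta^2\nu(w)}{\kappa^2}.$$
This proves the lemma. □

### 4.2 The algorithm and its iteration bound

The algorithm in Figure 1 follows the scheme introduced for LO in [8].

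> **Target-Following Algorithm for SOCO**
>
> **Input:** a pair $(x^0,s^0)\in\mathcal F$ with $v^0:=v(x^0,s^0)\in\mathcal W_\kappa$, a target $w\in\mathcal W_\kappa$, and an accuracy $\varepsilon\in(0,\frac13]$.
>
> Set $(x,s):=(x^0,s^0)$, $\hat w:=v^0$ and $\theta:=\kappa^2/(9C_1)$.
>
> **while** $\hat w\ne w$ or $\delta(x,s;w)>\varepsilon$ **do**
>
> 1. move $\hat w$ towards $w$ over the distance $\min\{\theta\nu(\hat w),\|w-\hat w\|\}$;
> 2. solve (8) with target $\hat w$;
> 3. set $(x,s):=(x+\Delta x,s+\Delta s)$.

Figure 1: Algorithm

**Theorem 4.3** *Let $v^0,w\in\mathcal W_\kappa$ and*
$$\omega=\max\left\{\frac{\|v^0\|}{\nu(v^0)},\frac{\|w\|}{\nu(w)}\right\},\qquad\Lambda=\left|\log\frac{\nu(v^0)}{\nu(w)}\right|.$$
*All iterates of the algorithm are strictly feasible, and it stops after*
$$O\left(\frac{\omega(1+\Lambda)}{\kappa^2}+\log\log\frac1\varepsilon\right)$$
*iterations. The implied constant is absolute.*

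**Proof:** We claim that $\delta(x,s;\hat w)\le\theta$ at the start of each iteration. This holds initially. The function $\nu$ is $1$-Lipschitz, so after the target is moved the proximity is at most
$$2\theta/(1-\theta)\le3\theta\le\kappa/C_1.$$
By Lemma 4.2 the Newton step is strictly feasible and reduces the proximity to at most $9C_1\theta^2/\kappa^2=\theta$. This proves the claim.

Next put $\nu_0=\nu(v^0)$ and $\nu_1=\nu(w)$. Since $\nu$ is concave,
$$\ell:=\int_0^1\frac{\|w-v^0\|\,dt}{\nu((1-t)v^0+tw)}\le\int_0^1\frac{\omega(\nu_0+\nu_1)\,dt}{(1-t)\nu_0+t\nu_1}=\omega\Lambda\coth\frac\Lambda2\le\omega(2+\Lambda),$$
where $\Lambda\coth(\Lambda/2)$ is read as $2$ if $\Lambda=0$. Each move of full length accounts for at least $\theta/(1+\theta)$ of the integral $\ell$. Hence $\hat w=w$ after at most $1+2\ell/\theta$ iterations.

At that point $C_1\delta/\kappa^2\le\frac19$. By Lemma 4.2 each further iteration replaces this quantity by at most its square. This gives the last term of the bound. □

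If the blocks of $v^0$ have comparable norms, and so do those of $w$, then $\omega=O(\sqrt N)$. Taking for $w$ a small multiple of $v^0$ gives a weighted path-following method, since the duality gap equals $\|v\|^2$. For fixed $\kappa$ its iteration bound then has the same order as the small-update bound in [1].

## 5 Hardness above the threshold

In this section $K\subseteq\mathbf R^3$, and $w\in K_+$ is a fixed rational vector that violates (2). We fix rational $x^0$, $s^0=\sigma_w(x^0)$ and $J$ as in Lemma 3.4. Constants in $O(\cdot)$ may depend on these data.

Consider a two-player game with rational payoff matrices $R_1,R_2\in[0,1]^{r\times r}$. Let $\mathcal Z\subseteq\mathbf R^{2r}$ be the product of the two probability simplices, and put
$$M=\begin{bmatrix}0&R_1\\R_2^T&0\end{bmatrix}.$$
A point $z\in\mathcal Z$ is an *$\epsilon$-approximate Nash equilibrium* if neither player can gain more than $\epsilon$ by deviating. This is certainly the case if
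$$(z'-z)^TMz\le\epsilon\qquad\text{for all }z'\in\mathcal Z. \tag{9}$$

**Theorem 5.1 (Chen, Deng and Teng [3])** *Computing a $1/r$-approximate Nash equilibrium of such a game is PPAD-hard.*

We shall assemble $M$ from copies of $J$. The idea is analogous to the synthesis of linear electrical networks from negative resistors and nonreciprocal elements [2].

**Lemma 5.2** *There are finitely many rational numbers $\beta_t\ge0$ and rational $3\times2$ matrices $B_t$ such that*
$$\sum_t\beta_tB_t^TJB_t=E:=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

**Proof:** Let $\mathcal M$ be the set of all sums of this form. By Lemma 3.4 there are rational vectors $d$ giving either sign of $d^TJd$. Taking $B=dp^T$ with $p\in\mathbf Q^2$ shows that $\pm pp^T\in\mathcal M$. Hence $\mathcal M$ contains all rational symmetric $2\times2$ matrices.

Since $J$ is not symmetric, we can choose two coordinate vectors as the columns of $B$ so that $Y=B^TJB$ has $Y_{12}>Y_{21}$. Then $E-Y/(Y_{12}-Y_{21})$ is rational and symmetric, so $E\in\mathcal M$. □

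**Theorem 5.3** *Fix a rational $w\in K_+\subseteq\mathbf R^3$ with $\rho(w)>1/\sqrt3$. The following problem is PPAD-hard. Given rational data $(A,b,c)$ over a product of three-dimensional cones, and a rational pair in $\mathcal F$, find a rational pair $(x,s)\in\mathcal F$ with*
$$\|v(x,s)-(w;\dots;w)\|\le\tfrac12\lambda_{\min}(w). \tag{10}$$

**Proof:** A solution always exists, by Theorem 2.3 and the density of the rational pairs in $\mathcal F$. We reduce from Theorem 5.1. We may assume that $r$ exceeds any given constant, since smaller games can be solved by enumerating supports. Put
$$\eta=r^{-4},\qquad\Gamma=r^{14}.$$

*Construction.* We define an affine map $z\mapsto x(z)$ on $\mathbf R^{2r}$ and a cost vector $c$, using two kinds of cones.

* (a) For each $i\le2r$ there is one cone, with variable $z_ie$ and cost $e$.
* (b) For each triple $(i,l,t)$ there are $\lfloor\Gamma\beta_tM_{il}\rfloor$ cones, each with variable $x^0+\eta B_t(z_i;z_l)$ and cost $s^0$.

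The number of cones is $N=O(\Gamma r^2)$. Let $Ax=b$ describe the image of the affine hull of $\mathcal Z$ under this injective map. These data can be computed in polynomial time.

For large $r$ and $z\in\mathcal Z$, every variable of kind (b) is within distance $\frac12\lambda_{\min}(x^0)$ of $x^0$. That ball lies in $K_+$, because $\lambda_{\min}$ is $\sqrt2$-Lipschitz. So the uniform strategies and $s=c$ give a rational pair in $\mathcal F$.

*Recovering an equilibrium.* Let $(x,s)\in\mathcal F$ satisfy (10), and write $v=v(x,s)$. Then $x=x(z)$, and the cones of kind (a) force $z\in\mathcal Z$. Take any $z'\in\mathcal Z$ and put $\zeta=z'-z$. The vector $x(z')-x(z)$ is in the null space of $A$, so
$$\sum_{j=1}^N\big(x^j(z')-x^j(z)\big)^T(s^j-c^j)=0. \tag{11}$$

Number the cones of kind (a) by $i=1,\dots,2r$. We have $\sum_i\zeta_i=0$, $z'_is^i_1\ge0$ and $z_is_1^i=\|v^i\|^2$. Their contribution to (11) is therefore
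$$\sum_i\zeta_i(s_1^i-1)\ge-\sum_i\|v^i\|^2\ge-O(r). \tag{12}$$

For a cone of kind (b), the point $(x^j,v^j)$ lies in a fixed compact convex subset of $K_+\times K_+$ containing $(x^0,w)$. Since $s^j=\sigma_{v^j}(x^j)$, Taylor's theorem gives
$$s^j-s^0=\eta JB_t(z_i;z_l)+O\big(\eta^2+\|v^j-w\|\big).$$
This cone thus contributes
$$\eta^2(\zeta_i;\zeta_l)^TB_t^TJB_t(z_i;z_l)+O\big(\eta^3+\eta\|v^j-w\|\big).$$

We now sum over these cones. Without the rounding in their multiplicities, Lemma 5.2 shows that the main terms would add up to $\Gamma\eta^2\zeta^TMz$. Rounding changes this by $O(r^2\eta^2)$. By (10) and the Cauchy–Schwarz inequality, $\sum_j\|v^j-w\|=O(r\sqrt\Gamma)$. The total contribution of kind (b) is therefore
$$\Gamma\eta^2\,\zeta^TMz+O\big(r^2\eta^2+\Gamma r^2\eta^3+\eta r\sqrt\Gamma\big). \tag{13}$$

Combining (11), (12) and (13), we obtain
$$\zeta^TMz\le O\left(\frac r{\Gamma\eta^2}+\frac{r^2}\Gamma+r^2\eta+\frac r{\eta\sqrt\Gamma}\right)=O(r^{-2}),$$
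uniformly in $z'$. For large $r$ this gives (9) with $\epsilon=1/r$. The point $z$ is read off from the cones of kind (a). □

**Remark 5.4** The equation $w_1^2=3(w_2^2+w_3^2)$ has no nonzero rational solution, since $3$ is not a sum of two rational squares. So each fixed rational $w\in K_+\subseteq\mathbf R^3$ falls strictly on one side of the threshold. Above it, Theorem 5.3 applies. Below it, Theorem 4.3 reaches $(w;\dots;w)$ with accuracy $\varepsilon$ from the $e$-center in $O(\sqrt N+\log\log\frac1\varepsilon)$ iterations.

## 6 The threshold for SDO

For real symmetric positive definite matrices $X$ and $S$, NT scaling gives
$$V(X,S)=GXG=G^{-1}SG^{-1},$$
where $G$ is the unique positive definite matrix for which the two expressions agree. This $V$ is the spectral geometric mean of Fiedler and Pták [5]. Centers are defined as before. The cone of order two is isomorphic to the three-dimensional second-order cone, so its threshold is $2+\sqrt3$. For all larger orders the threshold has one common value.

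**Theorem 6.1** *If $V$ is positive definite and $\lambda_{\max}(V)\le3\lambda_{\min}(V)$, then every SDO problem satisfying the IPC has exactly one $V$-center. For every order $n\ge3$ and every $\gamma>3$, there are a $V$ with eigenvalue ratio $\gamma$ and a problem satisfying the IPC with at least three $V$-centers.*

**Proof:** Define $\sigma_V(X)=GVG$, where
$$G=X^{-1/2}(X^{1/2}VX^{1/2})^{1/2}X^{-1/2}$$
is the unique positive definite solution of $GXG=V$. Then (4) and (5) hold with the trace inner product and the usual determinant. Hence so do Lemma 2.2 and Theorem 2.3. As in the proof of Theorem 3.5, it remains to determine the sign of $\operatorname{Tr}(\dot X\dot S)$ along curves
$$X=G^{-1}VG^{-1},\qquad S=GVG,\qquad\dot G\ne0.$$

Write $Z=G^{-1}\dot G=H+\Omega$, with $H$ symmetric and $\Omega$ skew-symmetric. Then
$$G\dot XG=-(HV+VH)+(\Omega V-V\Omega),\qquad G^{-1}\dot SG^{-1}=(HV+VH)+(\Omega V-V\Omega),$$
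and therefore
$$\operatorname{Tr}(\dot X\dot S)=\|\Omega V-V\Omega\|_F^2-\|HV+VH\|_F^2. \tag{14}$$

The matrix $Z$ is similar to the nonzero symmetric matrix $G^{-1/2}\dot GG^{-1/2}$. Thus $\|H\|_F^2-\|\Omega\|_F^2=\operatorname{Tr}(Z^2)>0$. In an eigenbasis of $V$ one sees that
$$\|\Omega V-V\Omega\|_F\le\big(\lambda_{\max}(V)-\lambda_{\min}(V)\big)\|\Omega\|_F,\qquad\|HV+VH\|_F\ge2\lambda_{\min}(V)\|H\|_F.$$
So (14) is negative when the eigenvalue ratio is at most $3$. This gives uniqueness.

Now let $\gamma>3$, choose $2/(\gamma-1)<t<1$, and put
$$V=\begin{bmatrix}1&0&0\\0&1&0\\0&0&\gamma\end{bmatrix},\qquad Z=\begin{bmatrix}0&1&t\\1&0&0\\-t&0&0\end{bmatrix}.$$
The eigenvalues of $Z$ are $0$ and $\pm\sqrt{1-t^2}$. If $n>3$, extend $V$ by an identity block and $Z$ by zeros. In either case $Z=PDP^{-1}$ with $P$ real and $D$ real diagonal.

For $G=(PP^T)^{-1}$ the matrix $\dot G:=GZ=P^{-T}DP^{-1}$ is symmetric, so this $Z$ occurs along a curve. The value of (14) is $2t^2(\gamma-1)^2-8>0$. The construction in Theorem 3.5(ii), with direction $\dot X$, now gives three centers. □

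## 7 Conclusions and remarks

In SOCO the scaled vector $v$ identifies the primal-dual pair, for all problem data satisfying the IPC, exactly when it lies within $30^\circ$ of the axis in each cone of dimension at least three. With a fixed margin inside this region, target-following has an iteration bound of the same form as in LO. For a common rational target in three-dimensional cones, any excess over $30^\circ$ makes finding a center PPAD-hard.

Some questions remain open. Theorem 4.3 gives no iteration bound at exactly $30^\circ$, where centers are still unique, and we do not know whether its factor $\kappa^{-2}$ is optimal. For SDO, Theorem 6.1 gives the best condition in terms of the eigenvalue ratio, but it does not describe the full set of targets whose centers are always unique.

## A A technical lemma

**Lemma A.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $x,s\in K_+$ and $v=v(x,s)$, with $\rho(v)\le1/\sqrt3$. Let $d_x=W\Delta x$ and $d_s=W^{-1}\Delta s$ satisfy*
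$$\eta:=(\|d_x\|^2+\|d_s\|^2)^{1/2}\le v_1/C_0.$$
*Then $x+\Delta x$ and $s+\Delta s$ belong to $K_+$, and*
$$\left\|v(x+\Delta x,s+\Delta s)-v-\tfrac12\big(d_x+d_s-T(d_s-d_x)\big)\right\|\le C_0\eta^2/v_1.$$

**Proof:** Multiplying $x,s,\Delta x,\Delta s$ by a common factor, we may assume $v_1=1$. Then $\lambda_{\min}(v)>0.42$. Since $\lambda_{\min}$ is $\sqrt2$-Lipschitz, it exceeds $\frac14$ on the ball of radius $\frac1{10}$ around $v$. So for $\eta\le\frac1{10}$ and $0\le t\le1$, the vectors
$$x+t\Delta x=W^{-1}(v+td_x),\qquad s+t\Delta s=W(v+td_s)$$
lie in $K_+$.

Let $W(t)$, $g(t)$ and $v(t)$ belong to this pair, and put $U(t)=W^{-1}W(t)$. The scaled directions at time $t$ are $U^Td_x$ and $U^{-1}d_s$. By (3) and Lemmas 3.1 and 3.2, the triple $(U,g,v)$ solves the system
$$\dot U=U\big(L(h)+\Omega(h,g)\big),\qquad\dot g=\tfrac12(1-\|g\|^2)\bar h,\qquad\dot v=\tfrac12(U^Td_x+U^{-1}d_s)-\Omega(h,g)v,$$
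where $h=\frac12L(v)^{-1}(U^{-1}d_s-U^Td_x)$.

Give triples the norm $\|U\|+\|g\|+\|v\|$, and consider the convex set
$$\|U-I\|\le\tfrac12,\qquad\|g\|\le1,\qquad\|v-v(0)\|\le\tfrac1{10}.$$
On this set $\|U^{-1}\|\le2$ and $\|L(v)^{-1}\|\le4$. Also $\|L(h)\|\le\sqrt2\|h\|$ and $\|\Omega(h,g)\|\le\|h\|\|g\|$. The right-hand side of the system is linear in $(d_x,d_s)$, and its other factors are bounded and Lipschitz with absolute constants. Hence, for an absolute constant $C$, it is bounded by $C\eta$ and has Lipschitz constant at most $C\eta$ on this set.

We always have $\|g(t)\|<1$. So if $C\eta<\frac1{10}$, the solution stays in the set for $0\le t\le1$ and moves by at most $C\eta$. Consequently $\|\dot v(t)-\dot v(0)\|\le C^2\eta^2$. Integrating, and using (7) for $\dot v(0)$, proves the lemma with $C_0=\max\{10,\,11C,\,C^2\}$. □
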